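# ROBUST ESTIMATION OVER HELLINGER NEIGHBORHOODS OF UNKNOWN RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameters defined by moment equalities when the data come from an unknown perturbation of a reference distribution. The exponentially tilted Hellinger distance estimator of Antoine and Dovonon (2018) is efficient, locally minimax, and root-$n$ normal under global misspecification. Its minimax property is confined to Hellinger radii of order $n^{-1/2}$, perturbations with bounded moments, and truncated loss. We construct an estimator whose worst mean square error over the *whole* Hellinger ball of radius $\delta$ is $(n^{-1}+4\delta^2)(B+o(1))$, uniformly in $\delta$ from zero up to any prescribed sequence tending to zero. The moment function must satisfy an entropy condition and have slightly more than two moments at the center of the ball. If the center is correctly specified and strongly identified, $B$ is the semiparametric efficiency bound. The center may also be globally misspecified; the target is then an averaged pseudo-true value, and no uniqueness or curvature condition is needed. When $n\delta^2\to\infty$ and the center may vary locally, this risk is asymptotically minimax among all estimators. We also show that no single estimator achieves it at every center with finite variance.

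*Keywords:* moment condition models; local misspecification; global misspecification; Hellinger distance; minimax robust estimation; adaptation.

## 1. Introduction

A moment condition model can fail in two ways. The restrictions may have no solution under the distribution of the data, which is global misspecification. Or the data may be a small perturbation of a distribution that satisfies them, which is local misspecification. A researcher seldom knows which has occurred, or how large the perturbation is.

Estimation under global misspecification has been studied for GMM by Hall and Inoue (2003), Hansen and Lee (2021) and Kang (2026), and for exponentially tilted empirical likelihood by Schennach (2007). These results concern a unique pseudo-true value at which a Hessian-type matrix is nonsingular. For local misspecification, Kitamura, Otsu and Evdokimov (2013, henceforth KOE) extend the work of Beran (1977) to moment models. They bound from below the mean square error of regular, Fisher consistent estimators over Hellinger balls of radius $r/\sqrt n$.

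Antoine and Dovonon (2018, henceforth AD) join the two lines of work. Their exponentially tilted Hellinger distance (ETHD) estimator is efficient, attains the KOE bound, and is root-$n$ normal under global misspecification. The bound is attained only for fixed $r$, for a truncated loss, and on the part of the ball where a moment of order greater than two stays bounded. The center must be correctly specified, and exponential moments are required. The moment restriction on the ball excludes gross outliers, and we show that ETHD has diverging normalized risk without it.

This paper removes these restrictions with a new estimator. It first caps the weight that the sample may place on each range of large values of the moment function. It then averages the parameter against a negative power of a Hellinger-type criterion. Under an entropy condition, with slightly more than two moments at the center, and with the usual identification conditions if the center is correctly specified, we obtain the following.

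1. The untruncated worst-case mean square error over the full ball of radius $\delta$ is $(n^{-1}+4\delta^2)(B+o(1))$. One estimator achieves this simultaneously for all $\delta$ below a prescribed null sequence, such as $(\log n)^{-2}$.
2. The same formula holds around globally misspecified centers, so both kinds of misspecification can be present at once.
3. For radii of larger order than $n^{-1/2}$, the constant is minimax among all estimators when the center varies locally.
4. Two moments alone are not enough. Unless a tail bound is known, an upper limit on the radius is also unavoidable.

Several ingredients have antecedents. KOE's proofs pass through an estimator trimmed at a deterministic level, and our bias calculation follows theirs. Beran (1980) observed that minimaxity for bounded losses need not extend to unbounded ones. Donoho and Liu (1988) studied the sensitivity of minimum distance functionals in parametric models. Lugosi and Mendelson (2021), for means, and Rohatgi and Syrgkanis (2022), for GMM, give error bounds under contamination that hold up to constant factors. Our impossibility results are in the spirit of Bahadur and Savage (1956) and Devroye, Lerasle, Lugosi and Oliveira (2016).

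Averaging in place of minimizing is the idea of Chernozhukov and Hong (2003), who use an exponential kernel. Power kernels appear in the interpolation method of Shepard (1968) and as population posteriors for linear misspecified models in Andrews, Barnhard and Carlson (2026). See also Chernozhukov, Hansen, Kong and Wang (2026).

The improvement has two costs. Our entropy condition applies to the whole parameter space, whereas AD need only continuity away from the target. Our pseudo-true value also differs from theirs and depends on the parametrization. Section 2 shows that some change of target is necessary.

Section 2 examines ETHD. Section 3 defines the new estimator and gives its expansion. Sections 4 and 5 treat local and global misspecification, and Section 6 concludes. Proofs are in Appendices A, B and C.

## 2. ETHD under unrestricted perturbations

We observe i.i.d. vectors $X_1,\dots,X_n$ in a Borel set $\mathcal X\subset\mathbb R^d$, with empirical measure $P_n$. Write $Qf=\int f\,dQ$ and $g_\theta=g(\cdot,\theta)\in\mathbb R^m$. The model states that $Pg_\theta=0$ for some $\theta\in\Theta\subset\mathbb R^p$. Let
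$$H^2(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2,\qquad \mathcal B(P,\delta)=\{Q:H(P,Q)\le\delta\}.$$
This is the normalization of KOE, and the one to which the constants in AD's theorems refer.

**2.1. Definition and properties of ETHD.** For each $\theta$, tilt $P_n$ exponentially so that the moment restrictions hold. ETHD is the value of $\theta$ whose tilted distribution is closest to $P_n$ in Hellinger distance.

Suppose that $Pg_{\theta^*}=0$. Let $G$ be the Jacobian of $\theta\mapsto Pg_\theta$ at $\theta^*$, and put
$$\Omega=Pg_{\theta^*}g_{\theta^*}^\top,\qquad \Sigma=(G^\top\Omega^{-1}G)^{-1}.$$
For a smooth real function $\tau$, let $B^*=\nabla\tau(\theta^*)^\top\Sigma\nabla\tau(\theta^*)$. Under their Assumption 3, Theorem 4.2 of AD states that, for fixed $r$ and some $\alpha>2$,
$$\lim_{b\to\infty}\lim_{M\to\infty}\lim_{n\to\infty}\ \sup_{\substack{Q\in\mathcal B(P,r/\sqrt n)\\ Q\sup_\theta|g_\theta|^\alpha\le M}}E_Q\Big[b\wedge n\big(\tau(\hat\theta_{\rm ETHD})-\tau(\theta^*)\big)^2\Big]=(1+4r^2)B^*.\tag{1}$$
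The right side is KOE's lower bound for regular, Fisher consistent estimators.

**2.2. Behavior of ETHD outside these conditions.** The next result shows that the restrictions are not artifacts of the proofs.

**Theorem 2.1.** *(i) Let $g(x,\theta)=x-\theta$, $\Theta=[-1,1]$ and $P=N(0,1)$. For every $r>0$,*
$$n\sup_{Q\in\mathcal B(P,r/\sqrt n)}E_Q\hat\theta_{\rm ETHD}^2\to\infty.$$

*(ii) Let $g(x,\theta)=(x_1-\theta,x_2-\theta^2)^\top$, $\Theta=[-2,2]$ and $X\sim N((t,a)^\top,I_2)$ with $t=\pm n^{-1/2}$. For one of the two signs, any given estimator misses the ETHD pseudo-true value by at least $d_n$ with probability at least $\Phi(-1)$. Here $d_n=2^{-1/3}n^{-1/6}$ if $a=1/2$, and $d_n=2^{-1/2}$ if $a=1$.*

By part (ii), the ETHD pseudo-true value cannot be estimated at rate $\sqrt n$ on small balls around some misspecified Gaussian distributions.

## 3. The capped averaged Hellinger distance estimator

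**3.1. Definition and characterization.** We impose the following on the moment function.

**Assumption 1.** *$\Theta$ is compact with nonempty interior, and $g$ is jointly Borel. There is a known Borel function $F:\mathcal X\to[1,\infty)$ with $|g_\theta|\le F$ for all $\theta$ and*
$$\int_0^1\sup_S\sqrt{\log N\big(\epsilon\|F\|_{L^2(S)},\{g_\theta\},L^2(S)\big)}\,d\epsilon<\infty.$$
*Here $N$ is the covering number, and the supremum is over probability measures with $SF^2<\infty$.*

The entropy condition holds if $|g_\theta-g_\vartheta|\le F|\theta-\vartheta|^\gamma$ for some $\gamma>0$. It also holds if the components of $g$ form VC-subgraph classes, as in instrumental variable quantile regression.

*Capping.* Choose a summable sequence $w_j>0$ and integers $J_n\ge1$. Put
$$A_j=\{2^j\le F<2^{j+1}\},\qquad \kappa_j=4^{-j}w_j.$$
Give $X_i$ the weight $\omega_i=\min\{1,\kappa_j/P_n(A_j)\}$ if $X_i\in A_j$ with $j\ge J_n$, and $\omega_i=1$ otherwise. Let $\tilde P_n$ be the measure with mass $\omega_i/n$ at $X_i$. Thus a range of large values is downweighted only when it is overpopulated.

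*Averaging.* Fix $\ell>0$ and $k>(p+1)/2$. Let $\Lambda=\{\lambda\in\mathbb R^m:|\lambda|\le\ell\}$ and $\rho(v)=1+v-\sqrt{1+v^2}$. For a finite measure $R$ with $RF<\infty$, define
$$M_R(\lambda,\theta)=R\rho(\lambda^\top g_\theta),\qquad D_R(\theta)=\max_{\lambda\in\Lambda}M_R(\lambda,\theta)\ge0,$$
and let $\lambda_R(\theta)$ be the maximizer of smallest norm. For $s>0$, and also for $s=0$ when $\inf D_R>0$, set
$$T_s(R)=\frac{\int_\Theta\theta\,(s+D_R(\theta))^{-k}d\theta}{\int_\Theta(s+D_R(\theta))^{-k}d\theta}.$$
The *capped averaged Hellinger distance* (CAHD) estimator is
$$\hat\theta=T_{1/n}(\tilde P_n).\tag{2}$$
It lies in the convex hull of $\Theta$.

**Remark 1.** The function $D_R$ is a generalized empirical likelihood criterion in the sense of Newey and Smith (2004). For $u\in[0,2]$ we have $\rho(v)\le uv+\frac12(\sqrt u-\sqrt{2-u})^2$, with equality at $u=\rho'(v)$. Hence, when $\lambda_R(\theta)$ is interior to $\Lambda$, $D_R(\theta)$ is the minimum of $\frac12H^2(uR,(2-u)R)$ over weight functions $0\le u\le2$ with $R(ug_\theta)=0$. The optimal weights are positive and bounded.

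**3.2. First-order asymptotic properties.** From now on, $P$ denotes the center of the neighborhood and $\bar\delta_n$ the largest radius considered.

**Assumption 2.** *$PF^2<\infty$, and one of the following holds.*

*(C) There is an interior point $\theta^*$ with $Pg_{\theta^*}=0$ and $\inf_{|\theta-\theta^*|>\epsilon}|Pg_\theta|>0$ for all $\epsilon>0$. The map $\theta\mapsto Pg_\theta$ is differentiable at $\theta^*$, $G$ has rank $p$, $\Omega$ is nonsingular, and $P|g_\theta-g_{\theta^*}|^2\to0$ as $\theta\to\theta^*$.*

*(G) $\inf_\theta|Pg_\theta|>0$.*

**Assumption 3.** *(i) For all large $n$, $P(A_j)\le\kappa_j/4$ for every $j\ge J_n$. (ii) $2^{J_n}(\bar\delta_n+n^{-1/2})\to0$.*

**Remark 2.** Take $w_j=j^{-2}$ and let $J_n\to\infty$. Then (i) holds for every $P$ with $P(F\log F)^2<\infty$, in particular whenever $PF^\alpha<\infty$ for some $\alpha>2$. Given any $\bar\delta_n\to0$, (ii) holds if $J_n$ grows slowly enough. For example, $J_n=\lceil\log_2\log n\rceil$ permits any $\bar\delta_n=o(1/\log n)$.

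If a tail bound is known, $J_n$ can be constant, and then every null sequence $\bar\delta_n$ is permitted. Finally, each $P$ with $PF^2<\infty$ satisfies (i) for some summable sequence $w$.

Under (C), the target and influence function are
$$T(P)=\theta^*,\qquad \psi=-\Sigma G^\top\Omega^{-1}g_{\theta^*}.$$
Under (G), $D_P$ is bounded away from zero by Lemma A.2. We then put $T(P)=T_0(P)$ and $\psi=\psi_{0,P}$, where
$$\psi_{s,R}(x)=\int_\Theta K_{s,R}(\theta)\,\rho\big(\lambda_R(\theta)^\top g(x,\theta)\big)d\theta,\qquad K_{s,R}(\theta)=-k\,\frac{(\theta-T_s(R))(s+D_R(\theta))^{-k-1}}{\int_\Theta(s+D_R)^{-k}}.\tag{3}$$
In both cases $T(P)=\lim_{s\downarrow0}T_s(P)$, $P\psi=0$, and $|\psi|$ is bounded by a multiple of $F$. Define
$$V=P\psi\psi^\top,\qquad \beta(Q)=2\int\psi\,\sqrt{dP\,dQ}.$$
The vector $\beta(Q)$ is finite for every $Q$.

**Theorem 3.1.** *(Expansion of CAHD) Let Assumptions 1–3 hold, and let the data be drawn from any $Q_n\in\mathcal B(P,\delta_n)$ with $0\le\delta_n\le\bar\delta_n$. Then*
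$$\hat\theta-T(P)=\beta(Q_n)+n^{-1/2}Z_n+e_n,$$
*where $EZ_n=0$, $EZ_nZ_n^\top\to V$, $Z_n\xrightarrow{d}N(0,V)$, and $E|e_n|^2=o(n^{-1}+\delta_n^2)$.*

Taking $Q_n=P$ under (C) gives $\sqrt n(\hat\theta-\theta^*)\xrightarrow{d}N(0,\Sigma)$. CAHD is therefore semiparametrically efficient.

## 4. CAHD under local misspecification

Let $\tau$ be a bounded Borel function on the convex hull of $\Theta$, differentiable at $T(P)$ with gradient $\nabla\tau$. Put $B=\nabla\tau^\top V\nabla\tau$, which equals $B^*$ under (C). The following is our main result.

**Theorem 4.1.** *(Exact risk at all radii) Under Assumptions 1–3,*
$$\sup_{0\le\delta\le\bar\delta_n}\left|\frac{\sup_{Q\in\mathcal B(P,\delta)}E_Q\big(\tau(\hat\theta)-\tau(T(P))\big)^2}{n^{-1}+4\delta^2}-B\right|\longrightarrow0.$$

Under (C) with $\delta=r/\sqrt n$, this is (1) without the truncation $b$ and without the moment bound $M$. In addition, $r$ may grow almost as fast as $\sqrt n$, and the estimator does not use it.

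A deterministic trimming level $m_n$ would not achieve this. When a mean is estimated, mass $\delta^2/2$ just below $m_n$ creates a bias of order $m_n\delta^2$, which is negligible only if $m_n\delta\to0$. Yet under polynomial tails, $m_n$ must grow polynomially to keep the trimming bias below $n^{-1/2}$.

For fixed $r$, our optimality claim is only that the KOE bound is attained. For larger radii we can compare with all estimators. The center must then be allowed to vary, since otherwise a constant estimator has zero risk.

Let $\mathcal N_n$ be the set of pairs $(P^\circ,\vartheta)$ such that $P^\circ$ is a probability measure with $P^\circ\le2P$ and $H(P^\circ,P)\le\delta_n$. Under (C) we require $P^\circ g_\vartheta=0$, and under (G) we require $\vartheta=T_0(P^\circ)$. For an estimator $\tilde\tau$, let
$$\mathcal R_n(\tilde\tau)=\sup_{(P^\circ,\vartheta)\in\mathcal N_n}\ \sup_{Q\in\mathcal B(P^\circ,\delta_n)}E_Q(\tilde\tau-\tau(\vartheta))^2.$$

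**Theorem 4.2.** *(Minimaxity among all estimators) Under Assumptions 1–3, if $\delta_n\le\bar\delta_n$ and $n\delta_n^2\to\infty$, then*
$$\lim_{n\to\infty}\frac{\mathcal R_n(\tau(\hat\theta))}{4\delta_n^2}=\lim_{n\to\infty}\inf_{\tilde\tau}\frac{\mathcal R_n(\tilde\tau)}{4\delta_n^2}=B.$$

Neither part of Assumption 3 can be discarded, even for estimating a mean.

**Theorem 4.3.** *(Limits of adaptation) Let $g(x,\theta)=x-\theta$ and $\Theta=[-1,1]$, and write $\theta(P)$ for the mean of $P$. Let $\mathcal P_b$ be the set of nondegenerate distributions with bounded support and mean in $(-1,1)$. Let $\tilde\theta_n$ be any sequence of $\Theta$-valued estimators.*

*(i) Suppose that, for all $P\in\mathcal P_b$ and $r>0$,*
$$\limsup_n\ n\sup_{Q\in\mathcal B(P,r/\sqrt n)}E_Q(\tilde\theta_n-\theta(P))^2\le(1+4r^2)\operatorname{Var}_P(X).$$
*Then some $P$ with finite positive variance and mean in $(-1,1)$ has $\limsup_n nE_P(\tilde\theta_n-\theta(P))^2=\infty$.*

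*(ii) Suppose that $\tilde\theta_n$ is consistent at every $P\in\mathcal P_b$. Then there are $P\in\mathcal P_b$ and $\delta_n\to0$ with*
$$\liminf_n\sup_{Q\in\mathcal B(P,\delta_n)}E_Q(\tilde\theta_n-\theta(P))^2>0.$$

## 5. CAHD under global misspecification

AD call an estimator robust to global misspecification when a single asymptotic distribution theory is valid whether or not the model is correct. To verify this for CAHD, use (3) to define
$$\hat\psi=\psi_{1/n,\tilde P_n},\qquad \hat V=\tilde P_n\hat\psi\hat\psi^\top.$$
No derivative of $g$ is involved.

**Theorem 5.1.** *(One variance estimator for both cases) Let Assumptions 1–3 hold, under either (C) or (G). Let the data be drawn from $Q_n\in\mathcal B(P,r/\sqrt n)$ for a fixed $r\ge0$. Then*
$$\sqrt n\big(\hat\theta-T(P)-\beta(Q_n)\big)\xrightarrow{d}N(0,V),\qquad \hat V\xrightarrow{P}V.$$

With $Q_n=P$, Wald intervals for $u^\top T(P)$ are therefore asymptotically valid whenever $u^\top Vu>0$.

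Theorem 5.1 of AD requires a unique interior optimum, a nonsingular Hessian-type matrix, a twice differentiable $g$, and exponential moments. None of these is required here. The theorem covers both centers $t=0$ in Theorem 2.1(ii). It also covers nonsmooth moments, for which misspecified GMM can converge at the cube-root rate (Hong and Li, 2023).

Under (G), the target $T(P)$ averages parameter values according to how well they fit. If $D_P$ is continuous with a unique interior minimizer, $T(P)$ tends to that minimizer as $k\to\infty$.

## 6. Conclusion

Our first contribution is an estimator that, under Assumptions 1–3, keeps the three properties of ETHD. It has an exact risk formula on unrestricted Hellinger balls of unknown radius, around correct or misspecified centers.

Our second contribution is to delimit this result. The constant is minimax among all estimators for radii of larger order than $n^{-1/2}$, and it cannot be attained at all finite-variance centers at once. The results are asymptotic, and we have not studied the finite-sample choice of $w$, $J_n$, $k$ and $\ell$.

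## Appendix A. Proofs of the results in Sections 2 and 3

**Proof of Theorem 2.1.** (i) Mix $P$ with a point mass of weight $r^2/(2n)$ at $n^{3/4}$. The mixture lies in the ball. With probability tending to a positive limit, exactly one observation equals $n^{3/4}$, and the sample mean is then $n^{-1/4}(1+o_P(1))$. A sample mean lying in $\Theta$ is the only parameter value with uniform tilted weights, so it equals ETHD. The normalized risk is thus at least of order $\sqrt n$.

(ii) The tilted distribution at $\theta$ is $N((\theta,\theta^2)^\top,I_2)$. The pseudo-true value therefore minimizes $\theta^4+(1-2a)\theta^2-2t\theta$. For $t>0$ the minimizer is $(t/2)^{1/3}$ if $a=1/2$, and exceeds $2^{-1/2}$ if $a=1$. It changes sign with $t$. The two error probabilities of any test between $t=\pm n^{-1/2}$ sum to at least $2\Phi(-1)$. Apply this to the sign of the estimator. □

**Notation.** Below, $c$ and $C$ are positive constants that may change from line to line, $\|\cdot\|_2$ is the $L^2(P)$ norm, and $\mu(\theta)=Pg_\theta$. The function $\rho$ is strictly concave, with $\rho(0)=0$, $\rho<1$ and $0<\rho'<2$. Since $v-\rho(v)=v^2/(1+\sqrt{1+v^2})$,
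$$\frac{v^2}{2+|v|}\le v-\rho(v)\le\min\Big\{\frac{v^2}2,|v|\Big\},\qquad \Big|\rho(v)-v+\frac{v^2}2\Big|\le v^2\min\{v^2,1\}.\tag{A.1}$$

Let $\mathcal F$ consist of the functions
$$f_{\theta,t,u}=\rho(tu^\top g_\theta)/t\quad(0<t\le\ell),\qquad f_{\theta,0,u}=u^\top g_\theta,$$
for $\theta\in\Theta$ and $|u|\le1$. This class has envelope $2F$. For a signed measure $S$, put
$$\|S\|=\sup_{f\in\mathcal F}|Sf|,\qquad \omega(S,\gamma)=\sup\{|S(f_1-f_2)|:f_1,f_2\in\mathcal F,\ \|f_1-f_2\|_2\le\gamma\}.$$
Call a sequence $S_n$ *equicontinuous* if $\|S_n\|=O(1)$ and $\lim_{\gamma\downarrow0}\limsup_n\omega(S_n,\gamma)=0$. Note that
$$|M_R(\lambda,\theta)-M_P(\lambda,\theta)|\le|\lambda|\,\|R-P\|.\tag{A.2}$$

All classes used are jointly Borel with a Borel index set, so their suprema are universally measurable. The map $\lambda_R$ is measurable, being the limit as $j\to\infty$ of the unique maximizers of $M_R-|\lambda|^2/j$.

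**Lemma A.1.** *The class $\mathcal F$ satisfies the entropy condition of Assumption 1 with envelope $2F$. Under (C), as $\theta\to\theta^*$ and $\eta\downarrow0$, $\eta^{-1}\rho(\eta y^\top g_\theta)\to y^\top g_{\theta^*}$ in $L^2(P)$, uniformly over bounded $y$.*

**Proof.** We have $|f_{\theta,t,u}-f_{\vartheta,t,v}|\le2|g_\theta-g_\vartheta|+2F|u-v|$. Now fix $(\theta,u)$ and write $f_t=f_{\theta,t,u}$. By concavity, $f_t$ is nonincreasing in $t$. Hence, for $t_1<t_2$ and a probability measure $S$,
$$S(f_{t_1}-f_{t_2})^2\le4S[F(f_{t_1}-f_{t_2})].$$
The monotone function $t\mapsto S(Ff_t)$ varies by at most $4SF^2$. So this one-parameter family is covered by $1+16/\epsilon^2$ sets of $L^2(S)$ diameter at most $\epsilon\|F\|_{L^2(S)}$. Up to a constant rescaling of $\epsilon$, the covering numbers of $\mathcal F$ thus exceed those of $\{g_\theta\}$ by a factor at most $C\epsilon^{-m-2}$.

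The second claim follows from (A.1), dominated convergence, and the $L^2$ continuity in (C). □

**Lemma A.2.** *Let Assumptions 1 and 2 hold. Under (G), $\inf D_P>0$. In both cases, for every finite measure $R$ with $RF<\infty$ and every $s\in(0,1]$,*
$$|T_s(R)-T(P)|\le C(\|R-P\|+\sqrt s).\tag{A.3}$$
*Under (C), also*
$$D_R(\theta)\ge c|\theta-\theta^*|^2\ \text{ if }|\theta-\theta^*|\ge C\|R-P\|,\qquad |\lambda_R(\theta)|\le C(|\theta-\theta^*|+\|R-P\|).\tag{A.4}$$

**Proof.** Write $e=\|R-P\|$. Take $\lambda=\gamma\mu(\theta)$ with $\gamma=\min\{1,\ell\}/PF^2$, so that $\lambda\in\Lambda$. By (A.1) and (A.2),
$$D_R(\theta)\ge\gamma|\mu(\theta)|\big(|\mu(\theta)|/2-e\big).\tag{A.5}$$
Since $\Theta$ is bounded, it suffices to prove (A.3) when $\epsilon=e+\sqrt s$ is small.

Under (G), (A.5) gives $c\le D_P\le1$, while $|s+D_R-D_P|\le s+\ell e$. This yields (A.3).

Under (C), $c|\theta-\theta^*|\le|\mu(\theta)|\le C|\theta-\theta^*|$ on $\Theta$, so (A.5) gives the first part of (A.4). The matrix $P[g_\theta g_\theta^\top/(2+\ell F)]$ is continuous and positive definite at $\theta^*$. By (A.1) and (A.2), for $\theta$ near $\theta^*$ and all $\lambda\in\Lambda$,
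$$M_R(\lambda,\theta)\le C|\lambda|(|\theta-\theta^*|+e)-c|\lambda|^2.$$
Since $D_R\ge0$, this gives the second part of (A.4) near $\theta^*$. Away from $\theta^*$, that bound is trivial.

The same display gives $s+D_R\le C\epsilon^2$ on $\{|\theta-\theta^*|\le\epsilon\}$. Therefore $\int(s+D_R)^{-k}\ge c\epsilon^{p-2k}$. As $2k>p+1$, (A.4) gives
$$\int_{|\theta-\theta^*|\ge C\epsilon}|\theta-\theta^*|(s+D_R)^{-k}d\theta\le C\epsilon^{p+1-2k}.$$
These two bounds imply (A.3). □

**Lemma A.3.** *Let Assumptions 1 and 2 hold. Let $R_n$ be finite measures such that $S_n=(R_n-P)/\eta_n$ is equicontinuous, where $\eta_n\to0$. If $0<s_n\le\eta_n^2$, then*
$$T_{s_n}(R_n)=T(P)+(R_n-P)\psi+o(\eta_n).$$
*Under (G), $s_n=0$ is also allowed.*

**Proof.** Write $D_n=D_{R_n}$ and $\lambda_n=\lambda_{R_n}$.

*Case (G).* Fix $\theta$. By (A.2), every limit point of $\lambda_n(\theta)$ maximizes $M_P(\cdot,\theta)$. By strict concavity of $\rho$, all maximizers give the same function $\lambda^\top g_\theta$, $P$-almost surely. Hence
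$$\|\rho(\lambda_n(\theta)^\top g_\theta)-\rho(\lambda_P(\theta)^\top g_\theta)\|_2\to0.\tag{A.6}$$
By the definition of the two maxima,
$$S_n\rho(\lambda_P(\theta)^\top g_\theta)\le\eta_n^{-1}(D_n-D_P)(\theta)\le S_n\rho(\lambda_n(\theta)^\top g_\theta).$$
Both bounds are $O(1)$ uniformly in $\theta$. Their difference tends to zero for each $\theta$, by (A.6) and equicontinuity.

Since $D_P\ge c$ and $\int(\theta-T(P))D_P^{-k}d\theta=0$, a Taylor expansion of the weights gives
$$T_{s_n}(R_n)-T(P)=\int K_{0,P}\,(s_n+D_n-D_P)\,d\theta+O(\eta_n^2).$$
Dominated convergence and Fubini's theorem finish this case.

*Case (C).* It suffices to argue along subsequences on which $S_ng_{\theta^*}\to a$ and $s_n/\eta_n^2\to s_\infty$. Apply (A.1) to $M_P$, and apply Lemma A.1 and equicontinuity to $M_{R_n}-M_P$. This gives, uniformly over bounded $(y,z)$,
$$\eta_n^{-2}M_{R_n}(\eta_ny,\theta^*+\eta_nz)\to y^\top(a+Gz)-\tfrac12y^\top\Omega y.$$
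The left side is concave in $y$, and the limit is a strictly concave quadratic. So maximizers and maxima converge, uniformly over bounded $z$:
$$\eta_n^{-1}\lambda_n(\theta^*+\eta_nz)\to\Omega^{-1}(a+Gz),\tag{A.7}$$
$$q_n(z):=\frac{s_n+D_n(\theta^*+\eta_nz)}{\eta_n^2}\to q(z):=q_0+\tfrac12(z-z_0)^\top\Sigma^{-1}(z-z_0).\tag{A.8}$$
Here $z_0=-\Sigma G^\top\Omega^{-1}a$ and $q_0\ge s_\infty\ge0$. Set $q_n=\infty$ outside the rescaled parameter space. By (A.4), $q_n(z)\ge c|z|^2$ for $|z|\ge C$.

We must show that $z_n=\int zq_n^{-k}/\int q_n^{-k}$ tends to $z_0$.

If $q_0>0$, then $q_n\ge c(1+|z|)^2$ for large $n$. The claim follows from dominated convergence and the symmetry of $q$ about $z_0$.

If $q_0=0$, then $\int q_n^{-k}\to\infty$ by Fatou's lemma, because $2k>p$. For each $\epsilon>0$, the integral of $|z-z_0|q_n^{-k}$ over $\{|z-z_0|>\epsilon\}$ stays bounded. Hence $\limsup|z_n-z_0|\le\epsilon$. □

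The next lemma shows that capping imitates trimming at a level suited to the unknown radius.

**Lemma A.4.** *Under the conditions of Theorem 3.1, let $\eta_n=\delta_n+n^{-1/2}$. There are constants $m_n$, not depending on $Q_n$, with $m_n\eta_n\to0$ and $PF1\{F\ge m_n\}=o(\eta_n)$, such that the following hold. A bar denotes restriction to $\{F<m_n\}$.*

*(i) Both $\eta_n^{-1}\int F\,d|\tilde P_n-\bar P_n|$ and $\int F^2d|\tilde P_n-\bar P_n|$ tend to zero in mean square.*

*(ii) Uniformly over $|h|\le F$,*
$$(\bar Q_n-P)h=2\int h\sqrt{dP}\,\big(\sqrt{dQ_n}-\sqrt{dP}\big)+o(\eta_n).$$

*(iii) Uniformly over $|h|\le F^2$, $(\bar Q_n-P)h\to0$.*

**Proof.** Put $W(x)=\sum_{j\ge x}w_j$ and
$$\gamma_n=\max\big\{2^{J_n}\eta_n,\ \eta_n^{1/2},\ W(\log_2\eta_n^{-1/2})^{1/2}\big\}\to0.$$
Let $m_n=2^{L_n}$ be the smallest power of two not less than $\gamma_n/\eta_n$. Then $L_n\ge J_n$, $m_n\eta_n\le2\gamma_n$ and $W(L_n)\le\gamma_n^2$.

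Both $\nu=P$ and $\nu=\tilde P_n$ satisfy $\nu(A_j)\le\kappa_j$ for $j\ge L_n$. Hence
$$\nu F^21\{F\ge m_n\}\le4\gamma_n^2,\qquad \nu F1\{F\ge m_n\}\le4\gamma_n\eta_n.\tag{A.9}$$

(i) It remains to control the weight removed below $m_n$:
$$U_n=\int_{F<m_n}F\,d(P_n-\tilde P_n)\le\sum_{J_n\le j<L_n}2^{j+1}(\hat p_j-\kappa_j)_+ .$$
Here $\hat p_j$, $q_j$ and $p_j$ denote the masses of $A_j$ under $P_n$, $Q_n$ and $P$. If $\hat p_j>\kappa_j\ge4p_j$, then $\sqrt{\hat p_j}-\sqrt{p_j}\ge\sqrt{\hat p_j}/2$. Therefore
$$(\hat p_j-\kappa_j)_+\le8\big(\sqrt{\hat p_j}-\sqrt{q_j}\big)^2+8\big(\sqrt{q_j}-\sqrt{p_j}\big)^2.$$
By the Cauchy–Schwarz inequality, $\sum_j(\sqrt{q_j}-\sqrt{p_j})^2\le\delta_n^2$.

Next, $E(\sqrt{\hat p_j}-\sqrt{q_j})^4\le4/n^2$. If $q_j<1/n$, bound this expectation by $E(\hat p_j-q_j)^2\le q_j/n$. Otherwise, bound it by
$$\frac{E(\hat p_j-q_j)^4}{q_j^2}\le\frac{3n^2q_j^2+nq_j}{n^4q_j^2}.$$
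Minkowski's inequality now gives
$$(EU_n^2)^{1/2}\le32m_n/n+8m_n\delta_n^2=o(\eta_n).$$
The corresponding integral of $F^2$ is at most $m_nU_n$. Together with (A.9), this proves (i).

(ii) and (iii). Let $\xi=\sqrt{dQ_n}-\sqrt{dP}$ and $\bar h=h1\{F<m_n\}$. Then
$$(\bar Q_n-P)h=2\int\bar h\sqrt{dP}\,\xi+\int\bar h\,\xi^2-P(h-\bar h).$$
If $|h|\le F$, the last two terms are at most $m_n\delta_n^2$ and $4\gamma_n\eta_n$ in absolute value. Replacing $\bar h$ by $h$ in the first term changes it by at most $4\gamma_n\delta_n$.

If $|h|\le F^2$, the three terms are bounded by $2m_n\delta_n\|F\|_2$, $m_n^2\delta_n^2$ and $4\gamma_n^2$. □

We use two results from van der Vaart and Wellner (1996), for i.i.d. samples from $Q_n$.

**(E1)** (Theorem 2.14.1.) Let a class $\mathcal H$ with envelope $F_0$ have a finite uniform entropy integral. For $\nu\ge1$,
$$E\sup_{h\in\mathcal H}|\sqrt n(P_n-Q_n)h|^\nu\le C\,E(P_nF_0^2)^{\nu/2},$$
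where $C$ depends only on $\nu$ and that integral.

**(E2)** (A special case of Theorem 2.11.1.) Let classes $\{h_{n,f}\}$ be indexed by a totally bounded semimetric space and obey a common integrable uniform entropy bound. Suppose that their envelopes $F_n$ satisfy $Q_nF_n^2=O(1)$ and $\sup F_n=o(\sqrt n)$. Suppose also that $Q_n(h_{n,f_n}-h_{n,f_n^*})^2\to0$ whenever the distance between $f_n$ and $f_n^*$ tends to zero. Then $f\mapsto\sqrt n(P_n-Q_n)h_{n,f}$ is asymptotically equicontinuous in probability.

**Proof of Theorem 3.1.** Let $\mathbb G_n=\sqrt n(\bar P_n-\bar Q_n)$. Restricting the covering measure to $\{F<m_n\}$ shows that the truncated classes $\{\bar f:f\in\mathcal F\}$ inherit the entropy bound of Lemma A.1.

By Lemma A.4(iii), $\bar Q_nF^2=O(1)$. Hence
$$E(\bar P_nF^2)^2\le(\bar Q_nF^2)^2+m_n^2\bar Q_nF^2/n=O(1),$$
and (E1) gives $E\|\mathbb G_n\|^4=O(1)$. Lemma A.4(iii) also gives $\bar Q_n(f_1-f_2)^2=\|f_1-f_2\|_2^2+o(1)$ uniformly over $\mathcal F$. So (E2) applies to $\mathbb G_n$. Write
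$$S_n=\frac{\tilde P_n-P}{\eta_n}=\frac{\tilde P_n-\bar P_n}{\eta_n}+\frac{\mathbb G_n}{\sqrt n\,\eta_n}+\frac{\bar Q_n-P}{\eta_n}.$$
The norm of the first term tends to zero in mean square, by Lemma A.4(i). The third term is equicontinuous, by Lemma A.4(ii) and Cauchy–Schwarz. Since $\sqrt n\eta_n\ge1$, it follows that $S_n$ is equicontinuous in probability and that $\|S_n\|^2$ is uniformly integrable.

To apply Lemma A.3, fix $\epsilon>0$. Choose $C$, $\gamma_l\downarrow0$ and $n_l\uparrow\infty$ such that, for all $n\ge n_l$,
$$\Pr(\|S_n\|>C)\le\epsilon,\qquad \Pr(\omega(S_n,\gamma_l)>1/l)\le\epsilon2^{-l}.$$
Let $\mathcal E_n$ be the event that $\|S_n\|\le C$ and that $\omega(S_n,\gamma_l)\le1/l$ for all $l$ with $n_l\le n$. For large $n$, it has probability at least $1-2\epsilon$.

Every choice of one outcome from each $\mathcal E_n$ gives an equicontinuous deterministic sequence. The remainder in Lemma A.3 is therefore $o(\eta_n)$ uniformly on $\mathcal E_n$. Using Lemma A.4 and $P\psi=0$, we obtain
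$$\hat\theta-T(P)=(\tilde P_n-P)\psi+o_P(\eta_n)=n^{-1/2}\mathbb G_n\psi+\beta(Q_n)+o_P(\eta_n).$$

Set $Z_n=\mathbb G_n\psi$. It has mean zero, and its variance tends to $V$ by Lemma A.4(iii). Its summands are bounded by $Cm_n/\sqrt n\to0$, so Lindeberg's theorem gives normality.

Finally, (A.3) gives $|e_n|/\eta_n\le C(1+\|S_n\|+\|\mathbb G_n\|)$. The square of this bound is uniformly integrable, so $E|e_n|^2=o(\eta_n^2)$. □

## Appendix B. Local misspecification

Put $\phi=\nabla\tau^\top\psi$, so that $P\phi=0$ and $P\phi^2=B$. By Cauchy–Schwarz, for any probability measures $Q$ and $Q^\circ$,
$$|\nabla\tau^\top(\beta(Q)-\beta(Q^\circ))|\le2\sqrt B\,H(Q,Q^\circ).\tag{B.1}$$

**Proof of Theorem 4.1.** It suffices to consider arbitrary sequences $\delta_n\le\bar\delta_n$ and $Q_n\in\mathcal B(P,\delta_n)$. By Theorem 3.1, $|\hat\theta-T(P)|^2/\eta_n^2$ is uniformly integrable. Since $\tau$ is bounded and differentiable at $T(P)$,
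$$\tau(\hat\theta)-\tau(T(P))=\nabla\tau^\top\beta(Q_n)+n^{-1/2}\nabla\tau^\top Z_n+o(\eta_n)\quad\text{in mean square}.\tag{B.2}$$
The mean square error is therefore
$$B/n+(\nabla\tau^\top\beta(Q_n))^2+o(\eta_n^2).$$
Since $\beta(P)=0$, (B.1) gives the upper bound.

For the reverse bound we may assume $B>0$. Given $\epsilon\in(0,1)$, choose a bounded $h$ with $Ph=0$, $Ph^2=1$ and $P(h\phi)\ge(1-\epsilon)\sqrt B$. Let
$$dQ_n^\pm=(1\pm t_nh)\,dP,\qquad t_n=2(1-\epsilon)\delta_n.\tag{B.3}$$
Expanding the square root gives $H(Q_n^\pm,P)=t_n/2+O(t_n^2)$, which is at most $\delta_n$ for large $n$. It also gives $\nabla\tau^\top\beta(Q_n^\pm)=\pm t_nP(h\phi)+O(t_n^2)$. Now let $\epsilon\downarrow0$. □

**Proof of Theorem 4.2.** Here $\eta_n\sim\delta_n$. Let $(P_n^\circ,\vartheta_n)\in\mathcal N_n$. We first show that
$$\vartheta_n-T(P)=\beta(P_n^\circ)+o(\delta_n).\tag{B.4}$$
Because $P_n^\circ\le2P$, we have $P_n^\circ F1\{F\ge m_n\}=o(\delta_n)$. So Lemma A.4(ii) holds for $P_n^\circ$ without the bar, and $(P_n^\circ-P)/\eta_n$ is equicontinuous.

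Under (G), Lemma A.3 now gives (B.4). Under (C),
$$\mu(\vartheta_n)=-(P_n^\circ-P)g_{\vartheta_n}=O(\delta_n),$$
so $\vartheta_n-\theta^*=O(\delta_n)$. By equicontinuity, $G(\vartheta_n-\theta^*)=-(P_n^\circ-P)g_{\theta^*}+o(\delta_n)$. Multiplying by $\Sigma G^\top\Omega^{-1}$ gives (B.4).

*Upper bound.* Any $Q_n\in\mathcal B(P_n^\circ,\delta_n)$ lies in $\mathcal B(P,2\delta_n)$, and Assumption 3 also holds with $2\bar\delta_n$. By (B.2) and (B.4),
$$\tau(\hat\theta)-\tau(\vartheta_n)=\nabla\tau^\top(\beta(Q_n)-\beta(P_n^\circ))+o(\delta_n)$$
in mean square. By (B.1), $\mathcal R_n(\tau(\hat\theta))\le4\delta_n^2(B+o(1))$.

*Lower bound.* Assume $B>0$. Suppose that $(P_n^\pm,\vartheta_n^\pm)\in\mathcal N_n$. The distribution $P$ belongs to both balls $\mathcal B(P_n^\pm,\delta_n)$. Every estimator therefore has
$$\mathcal R_n(\tilde\tau)\ge\tfrac14\big(\tau(\vartheta_n^+)-\tau(\vartheta_n^-)\big)^2.$$
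It remains to make this difference at least $4(1-\epsilon)^2\delta_n\sqrt B+o(\delta_n)$. Under (G), the measures in (B.3) do so, by (B.4).

Under (C), let $v=\Sigma\nabla\tau/\sqrt B$ and $\vartheta_n^\pm=\theta^*\pm t_nv$, with $t_n$ as in (B.3). Choose a bounded, mean-zero, $\mathbb R^m$-valued $h$ close to $g_{\theta^*}$ in $L^2(P)$. Then $A=Pg_{\theta^*}h^\top$ is invertible. Put
$$dP_n^\pm=(1+h^\top a_n^\pm)\,dP,\qquad a_n^\pm=-(Pg_{\vartheta_n^\pm}h^\top)^{-1}\mu(\vartheta_n^\pm)=\mp t_nA^{-1}Gv+o(t_n).$$
By construction $P_n^\pm g_{\vartheta_n^\pm}=0$, and
$$H(P_n^\pm,P)=\tfrac12t_n\big(\|h^\top A^{-1}Gv\|_2+o(1)\big).$$
As $h\to g_{\theta^*}$, the norm tends to $(v^\top\Sigma^{-1}v)^{1/2}=1$. For a suitable $h$, both pairs thus belong to $\mathcal N_n$ for large $n$. Finally, $\tau(\vartheta_n^+)-\tau(\vartheta_n^-)=2t_n\sqrt B+o(\delta_n)$. □

**Proof of Theorem 4.3.** (i) We construct $P^{(l)}\in\mathcal P_b$ and increasing integers $n_l$ by induction. Start with $P^{(1)}$ uniform on $\{-1,1\}$ and $n_0=2$.

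Suppose that $P^{(l)}$ has mean $\theta_l$, variance $\sigma_l^2$, and second moment at most 2. Put $N=16^l$ and $h(x)=(x-\theta_l)/\sigma_l$. For large $n$, let $Q_n$ place mass $N/n$ at the point $N^{-3/4}\sqrt n$, and distribute the remaining mass as
$$\Big(1-\frac Nn\Big)\Big(1+\frac{2(N+1)h}{\sqrt n}\Big)dP^{(l)}.$$
As $n\to\infty$,
$$nH^2(Q_n,P^{(l)})\to(N+1)^2+N,\qquad \sqrt n(\theta(Q_n)-\theta_l)\to2(N+1)\sigma_l+2^l.$$
The second moment of $Q_n$ tends to that of $P^{(l)}$ plus $4^{-l}$.

Apply the hypothesis at $P^{(l)}$ with $r^2=(N+1)^2+N+1$, for which $\sqrt{1+4r^2}=2N+3$. Minkowski's inequality gives
$$\liminf_n\big\{nE_{Q_n}(\tilde\theta_n-\theta(Q_n))^2\big\}^{1/2}\ge2^l-\sigma_l>2^l-2.$$
Set $P^{(l+1)}=Q_{n_l}$, with $n_l>n_{l-1}$ so large that:

- the normalized root mean square error above is at least $2^l-2$ at $n=n_l$;
- the second moment increases by at most $2\cdot4^{-l}$;
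- both the total variation distance from $P^{(l)}$ and the change in mean are at most $2^{-l}n_{l-1}^{-2}$.

The second moments remain below 2. So $P^{(l)}$ converges in total variation, together with its mean, to a limit $P$ with finite variance. This limit is nondegenerate, and $|\theta(P)|\le1/4$.

Both the distance between $P$ and $P^{(l+1)}$ and the difference of their means are at most $n_l^{-2}$. The loss is bounded by 4, so the normalized risks at $P$ and $P^{(l+1)}$ for sample size $n_l$ differ by $O(1)$. The normalized risk at $P$ is therefore unbounded.

(ii) Let $P$ be uniform on $\{-1,1\}$. For $j\ge2$, let $Q^{(j)}$ mix $P$ with mass $j^{-2}$ at $j^2/2$. Then $Q^{(j)}\in\mathcal P_b$ has mean $1/2$, and $H(Q^{(j)},P)\le\sqrt2/j$. By consistency, there are increasing $n_j$ with $E_{Q^{(j)}}\tilde\theta_n^2\ge1/8$ for all $n\ge n_j$. Take $\delta_n=\sqrt2/j$ for $n_j\le n<n_{j+1}$. □

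## Appendix C. Global misspecification

**Proof of Theorem 5.1.** Normality follows from Theorem 3.1, since Assumption 3(ii) holds with $\bar\delta_n=r/\sqrt n$. We turn to $\hat V$.

*Step 1.* We show that
$$\Delta_n=\sup_{f_1,f_2\in\mathcal F}|(\tilde P_n-P)f_1f_2|\xrightarrow{P}0.$$
The truncated products have envelope $4F^21\{F<m_n\}$. They have a bounded entropy integral: use
$$|f_1f_2-f_3f_4|\le2F(|f_1-f_3|+|f_2-f_4|)$$
and apply Lemma A.1 to the covering measure reweighted by $F^2$. By (E1),
$$E\sup|(\bar P_n-\bar Q_n)f_1f_2|\le C(\bar Q_nF^4/n)^{1/2}\le Cm_n/\sqrt n\to0.$$
Parts (i) and (iii) of Lemma A.4 handle the remaining terms.

*Step 2.* Take a deterministic sequence $R_n$ as in Lemma A.3, with $\eta_n=n^{-1/2}$ and $s_n=1/n$. Write $K_n$ and $\psi_n$ for the quantities in (3). We claim that
$$\int|K_n||\lambda_n|\,d\theta=O(1),\qquad \|\psi_n-\psi\|_2\to0.\tag{C.1}$$
Under (G), $K_n\to K_{0,P}$ uniformly. The claim then follows from (A.6) and dominated convergence.

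Under (C), use the notation and subsequences of Lemma A.3. Now $q_0\ge1$, so $q_n\ge c(1+|z|)^2$. With $\theta_z=\theta^*+\eta_nz$, a change of variables gives
$$\psi_n=\int\Gamma_n(z)\,\eta_n^{-1}\rho\big(\lambda_n(\theta_z)^\top g_{\theta_z}\big)dz,\qquad \Gamma_n(z)=-k\,\frac{(z-z_n)q_n(z)^{-k-1}}{\int q_n^{-k}}.$$
We have $|\Gamma_n(z)|\le C(1+|z|)^{-2k-1}$. By (A.4), $|\lambda_n(\theta_z)|/\eta_n\le C(1+|z|)$. This proves the first part of (C.1) and provides an integrable bound.

By (A.8), $\Gamma_n\to\Gamma=\Sigma\nabla(q^{-k})/\int q^{-k}$ pointwise. By (A.7), Lemma A.1 and dominated convergence,
$$\psi_n\to\Big[\int\Gamma(z)(a+Gz)^\top dz\Big]\Omega^{-1}g_{\theta^*}\quad\text{in }L^2(P).$$
Integration by parts gives $\int\Gamma\,dz=0$ and $\int\Gamma z^\top dz=-\Sigma$. The limit is therefore $-\Sigma G^\top\Omega^{-1}g_{\theta^*}=\psi$, which proves (C.1).

*Step 3.* Since $r$ is fixed, $\sqrt n(\tilde P_n-P)$ is equicontinuous in probability. The events $\mathcal E_n$ from the proof of Theorem 3.1 then transfer (C.1) to $R_n=\tilde P_n$, in probability. Each $\rho(\lambda^\top g_\theta)$ equals $|\lambda|$ times a member of $\mathcal F$. By Fubini's theorem,
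$$|(\tilde P_n-P)\hat\psi\hat\psi^\top|\le\Big(\int|K_n||\lambda_n|\,d\theta\Big)^2\Delta_n\xrightarrow{P}0.$$
Also $P\hat\psi\hat\psi^\top\xrightarrow{P}V$ by (C.1). Hence $\hat V\xrightarrow{P}V$. □
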